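\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Deterministic Semicircular Sign Matrices\\ with Almost All Eigenvalues Prescribed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that almost all eigenvalues of a symmetric $N\times N$ matrix with $\pm1$ entries can be prescribed individually, far below their mean spacing. Take any $N$ real numbers whose distribution is within $N^{-a}$ of the semicircular law in the Kolmogorov distance. For large $N$, a deterministic polynomial time algorithm finds a sign matrix whose scaled eigenvalues match all but $N^{1-c}$ of these numbers to within $\exp(-N^c)$, where $c=c(a)>0$. Its norm is $(2+o(1))\sqrt N$. The matching statement extends to all symmetric, compactly supported laws with bounded density and variance at most one. For polynomial precision and $o(N)$ exceptions, each entry can be computed in polylogarithmic time, given access to the numbers. In particular, we obtain a strongly explicit sequence of sign matrices, using no random bits, with the semicircular law and the empirical spacing statistics of the Gaussian Orthogonal Ensemble. We also determine all limiting laws of consecutive spacings that sign matrices can have.
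\end{abstract}

\section{Introduction}
The spectrum of a large random symmetric sign matrix obeys two classical laws. Its density is semicircular \cite{wigner}, and the spacings between consecutive eigenvalues are distributed as in the Gaussian Orthogonal Ensemble (GOE) \cite{mehta,ey}. Soloveychik, Xiang and Tarokh \cite{sxt} proposed to judge a pseudo-random matrix by how well its spectrum imitates that of a random one, and asked how simple such a matrix can be. Their pseudo-Wigner matrices come from dual BCH codes. They spend $O(\varepsilon^{-1}\log N)$ random bits for a Kolmogorov precision of order $\varepsilon\geqslant1/\log_2N$.

Later constructions use Golomb sequences \cite{sxt2} or independent codewords \cite{ckx}, or also control the spectral norm \cite{st}. Forey, Fres\'an, Kowalski and Wigderson \cite{ffkw,ffkw2} found deterministic graphs with semicircular spectra. The graphs of \cite{ffkw} have a polynomial rate of convergence, but, as noted there, their eigenvalues have large multiplicities and show no repulsion. Wang, Lau and Zhou \cite{wlz} gave deterministic algorithms attaining the matrix concentration bounds of free probability. These results do not reach the scale $1/N$ of a single spacing. We know of no earlier explicit sequence of sign matrices with provable GOE spacings.

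Behind this lies an inverse problem: which fine spectra can a sign matrix have, and how hard are they to produce? Inverse eigenvalue problems for graphs are usually posed with real weights, which can be varied continuously \cite{barrett}. Without weights, every totally real algebraic integer is an eigenvalue of some tree \cite{salez}, but there the size of the graph is unrestricted. Here the order of the matrix is to equal the number of prescribed values.

The paper makes four contributions. First, every list that is polynomially close to the semicircular law is, apart from a polynomially small fraction of its members, matched by the spectrum of a sign matrix to stretched exponential precision. The matrix has no outliers and is found in polynomial time (Theorem \ref{th:main}). Second, if polynomial precision and $o(N)$ exceptions suffice, each entry can be computed in polylogarithmic time from polylogarithmically many members of the list (Theorem \ref{th:local}). Third, the possible limiting laws of consecutive spacings are exactly the stationary laws of mean at most one, and the GOE law is attained by a strongly explicit deterministic sequence (Theorem \ref{th:gaps}). Fourth, the precision cannot be improved to $4^{-N}$, and stretched exponential precision is not always attainable without polynomial closeness (Proposition \ref{pr:limits}).

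Several ingredients have precedents. Rank-one blocks made from the rows of a Hadamard matrix were used by Kharaghani \cite{khar}. Combining Hadamard matrices with Steiner systems goes back to Goethals and Seidel \cite{gs}; see also \cite{fmt}. Weakly coupled auxiliary coordinates are in the spirit of perturbation gadgets in quantum complexity \cite{kkr}. The main new device is a network in which $O(\rho s\log s)$ auxiliary coordinates write $s$ digits of each of $\rho^2$ eigenvalues.

Section \ref{sec:not} fixes the notation and Section \ref{sec:res} states the theorems. The construction is in Section \ref{sec:con}. Section \ref{sec:cx} treats its complexity and its limits, Section \ref{sec:qr} passes to graphs, and Section \ref{sec:end} concludes. The technical proofs are in the appendices.

\section{Notation}\label{sec:not}
A \emph{sign matrix} $Q$ is symmetric, has entries $\pm1$, and has ones on the diagonal. Its \emph{scaled eigenvalues} are those of $Q/\sqrt N$. The semicircular law, with c.d.f. $F_{sc}$, thus has density $\sqrt{4-x^2}/(2\pi)$; the scaling in \cite{sxt} differs by a factor of two. We write $\1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean and operator norms, and $[n]=\{1,\dots,n\}$.

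\noindent\textbf{Targets.} A \emph{target list} is a sequence $\mu_1\leqslant\dots\leqslant\mu_N$ of real numbers. The Kolmogorov distance between its empirical distribution and a law $\nu$ is denoted by $\dist(\mu,\nu)$. If the c.d.f. $F_\nu$ is continuous, then
\begin{equation}\label{eq:quant}
|F_\nu(\mu_k)-k/N|\leqslant\dist(\mu,\nu).
\end{equation}
Algorithms may query any $\mu_k$ to any number of binary digits. A sequence of matrices is \emph{strongly explicit} if one deterministic algorithm computes the entry $(i,j)$ from $(N,i,j)$ alone in time $(\log N)^{O(1)}$.

\noindent\textbf{Hadamard matrices.} The Sylvester matrix $H_n$ is a symmetric Hadamard matrix, defined whenever $n$ is a power of two. For every odd prime $p$, Paley's constructions give a Hadamard matrix of order $2(p+1)$ \cite{paley}. The gap following a prime $p$ is $O(p^{0.63})$ \cite{ingham}. These facts give the following.
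\begin{lemma}\label{lem:had}
For large $x$, the interval $[x-x^{2/3},x]$ contains a prime. It also contains the order of a Hadamard matrix that can be built in time $x^{O(1)}$.
\end{lemma}

\section{Sign Matrices with Prescribed Spectra}\label{sec:res}
\subsection{Individual Eigenvalues}
\begin{definition}
A law $\nu$ is \emph{admissible} if it is symmetric about zero and has compact support, a bounded density, and variance at most one. It is \emph{full} if, in addition, its variance equals one and its density is bounded below by a positive constant near zero. We write $R_\nu$ for the right endpoint of its support.
\end{definition}
The semicircular law is full, with $R_\nu=2$. The bound on the variance is forced by $\Tr Q^2=N^2$. Symmetry is required only of $\nu$, and not of the target list.

\begin{definition}
A sign matrix $Q$ \emph{realizes $\mu$ with precision $\delta$ and $e$ exceptions} if there are orthonormal eigenvectors of $Q/\sqrt N$, orthogonal to $\1$ and indexed by at least $N-e$ values of $k$, whose eigenvalues $\lambda_k$ satisfy $|\lambda_k-\mu_k|\leqslant\delta$.
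\end{definition}

\begin{theorem}\label{th:main}
Let $\nu$ be admissible, $0<a\leqslant1$ and $c=a/5000$. For $N\geqslant N_0(\nu,a)$, every target list with $\dist(\mu,\nu)\leqslant N^{-a}$ is realized by an $N\times N$ sign matrix $Q$ with precision $\exp(-N^c)$ and $N^{1-c}$ exceptions. If $\nu$ is full, then also
\[
\|Q\|/\sqrt N\leqslant\max(R_\nu,\sqrt2)+N^{-c}.
\]
For fixed $\nu$ and $a$, the matrix is found deterministically in time polynomial in $N$.
\end{theorem}

\begin{theorem}\label{th:local}
Let $\nu$ be admissible and $D\geqslant1$. There is $C=C(D)$ such that, for all large $N$, every target list with $\dist(\mu,\nu)\leqslant(\log N)^{-C}$ is realized by an $N\times N$ sign matrix $Q$ with precision $N^{-D}$ and $N/(\log N)^D$ exceptions. If $\nu$ is full, then $\|Q\|/\sqrt N\leqslant\max(R_\nu,\sqrt2)+o(1)$. Each entry of $Q$ is computed deterministically in time $(\log N)^{O(1)}$, using queries to $\mu$.
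\end{theorem}
The proofs are given in Sections \ref{sec:con} and \ref{sec:cx}, respectively.

\subsection{Spacing Laws}
Unfold the ordered scaled eigenvalues of a matrix by setting $x_k=NF_{sc}(\lambda_k)$, and let $X_k=x_{k+1}-x_k$. A sequence of matrices has \emph{spacing law} $\mathcal P$, a probability measure on $[0,\infty)^{\mathbb N}$, if for each fixed $j$ the empirical distribution of $(X_k,\dots,X_{k+j-1})$, $k\leqslant N-j$, converges weakly to the law of the first $j$ coordinates under $\mathcal P$.

For the GOE, the expectations of these empirical distributions converge to the marginals of a law $\mathcal P_{\rm GOE}$, whose one-dimensional marginal is the Gaudin--Mehta distribution \cite{mehta}. By the gap universality theorem of Erd\H os and Yau \cite{ey}, the same limit holds for a uniformly random symmetric $\pm1$ matrix.

\begin{theorem}\label{th:gaps}
A measure $\mathcal P$ is the spacing law of a sequence of sign matrices if and only if it is stationary and its coordinates have mean at most one. In that case there is such a sequence $Q_N$, defined for all $N$, that obeys the semicircular law and has $\|Q_N\|=(2+o(1))\sqrt N$. For $\mathcal P=\mathcal P_{\rm GOE}$ the sequence can be taken strongly explicit.
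\end{theorem}
\begin{proof}
Stationarity of a limit is immediate. The bound on the mean follows from $\sum_kX_k\leqslant N$ and Fatou's lemma.

For the converse, call a finite sequence of nonnegative rationals with average one a \emph{pattern}. Concatenate sufficiently many independent samples of the first $n$ coordinates under $\mathcal P$. Rescale by a factor $1-o(1)$ so that the average is at most one, round down to rationals, and increase the last term to make the average one. By the law of large numbers, as $n\to\infty$ this gives patterns whose empirical $j$-block distributions tend to those of $\mathcal P$, for every $j$.

Given $N$, take one of these patterns of length at most $\log N$, with index tending to infinity with $N$, and repeat it periodically. Let $t_k$ be the sum of the first $k$ terms, and put $\mu_k=F_{sc}^{-1}(\min(t_k/N,1))\in[-2,2]$. Since $|t_k-k|\leqslant\log N$, Theorem \ref{th:local} applies with $D=2$. The unfolded spectrum of the resulting matrix arises from the points $t_k$ by deleting and inserting $o(N)$ points and moving the others by $O(1/N)$. Each insertion or deletion affects $O(j)$ blocks of $j$ spacings. The spacing law, the semicircular law and the norm asymptotics follow.

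If some algorithm lists the patterns, run it for $\lfloor\log N\rfloor$ steps and use the last complete pattern. Each $\mu_k$ is then computable by bisection in time polynomial in $\log N$ and the number of digits, so $Q_N$ is strongly explicit. For $\mathcal P_{\rm GOE}$, form the $n$-th pattern by enumerating all symmetric $\pm1$ matrices of order $n$. For each one, write down nonnegative rational approximations from below, within $1/n$, of its $n-1$ unfolded spacings, followed by the number that brings their sum to $n$. These patterns have the required limit by \cite{ey}.
\end{proof}

\section{An Explicit Construction from Hadamard Matrices}\label{sec:con}
We first build a $\{0,\pm1\}$ matrix with explicit eigenvectors whose eigenvalues are roughly right. We then attach networks that tune these eigenvalues. Finally, we replace the zeros by signs without affecting the tuned eigenvalues.

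Let $s$ be the power of two in $(N^{a/1000}/2,N^{a/1000}]$. Then $N\geqslant s^{1000}$ and $\dist(\mu,\nu)\leqslant s^{-1000}$. Set
\begin{gather*}
\rho=s^4,\quad q=s^{33},\quad T=s^{60},\quad h=qT,\quad\tau=s^{-54},\\
m=\left\lfloor(1-s^{-2})\frac{N}{qh}\right\rfloor,\quad n=qmh,\quad v=\frac{4hm}{N}\asymp s^{-33}.
\end{gather*}
Choose $w\in(s^{-20}/2,s^{-20}]$ so that $wN/4$ is a power of two. Put $w_j=2^{-j}w$ for $0\leqslant j\leqslant J=41\log_2s$, and define
\[
\kappa=2w+(4\rho+4)\sum_{j=0}^Jw_j,\qquad\psi(z)=z-\frac{2v}{z}-\frac{\kappa v}{z^3}.
\]
The odd function $\psi$ will compensate for the shift caused by attaching a network. Implied constants may depend on $\nu$ and $a$.

\subsection{The Tuning Network}
A network is a real symmetric matrix $M$ indexed by \emph{hubs} and \emph{spokes}. The hubs form $s$ levels, $\ell=0,\dots,s-1$. Each level is a copy of $\mathbb R^{2\rho}$, with basis $e_1,\dots,e_\rho,e'_1,\dots,e'_\rho$. A spoke $\omega$ has a diagonal entry $\theta_\omega$, a \emph{strength} $\sigma_\omega>0$, and a $\{0,\pm1\}$ vector $y_\omega$ on the hubs. Its entries in the hub columns are $\sqrt{\sigma_\omega}\,y_\omega$. All entries between hubs, and between distinct spokes, are zero. There are three kinds of spokes.
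\begin{itemize}
\item For each $k=(\alpha,\beta)\in[\rho]^2$ there is a \emph{carrier}, with diagonal entry $\theta_k$, strength $v_k$, and vector $p_k=e_\alpha+e'_\beta$ on level $0$.
\item For each hub on a level $\ell<s-1$ there is a \emph{link}, with diagonal entry $0$ and strength $w$. Its vector is the indicator of that hub and its copy on level $\ell+1$.
\item For each $\ell$, $j$ and $\alpha$ there are four \emph{switches}, with diagonal entry $0$ and strength $w_j$. Each has a vector $e_\alpha+\sum_\beta\pm e'_\beta$ on level $\ell$. All these signs are free.
\end{itemize}

\begin{lemma}\label{lem:tune}
Fix $B\geqslant1$ and let $s$ be large. Suppose that $|v_k/v-1|\leqslant B\tau$ for all carriers, and $|\theta_k-\theta_{k'}|\geqslant1/(B\rho^2)$ for distinct carriers. Suppose that some carriers, called \emph{active}, have targets $z_k$ with
\[
1/(Bs)\leqslant|z_k|\leqslant B,\qquad|\theta_k-\psi(z_k)|\leqslant B\tau.
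\]
Then the free signs can be chosen, deterministically in time $s^{O(1)}$, so that $M$ has distinct eigenvalues $\lambda_k$ with $|\lambda_k-z_k|\leqslant e^{-s}$ for all active $k$.
\end{lemma}
\begin{proof}
The signs are chosen one digit at a time; see Appendix \ref{app:tune}.
\end{proof}

\subsection{A Coarse Approximation}
Let $\eta(t)=\inf\{x\geqslant0:\nu([-x,x])\geqslant t\}$. Then $\int_0^1\eta^2\leqslant1$, and $\eta(t')-\eta(t)\gtrsim t'-t$ for $t'>t$ because the density is bounded. Put
\[
\mathcal I=\{i\in\mathbb Z:T/s\leqslant i<(1-2s^{-2})T\}.
\]
For $i\in\mathcal I$ and $\epsilon=\pm1$, the \emph{bin} $(i,\epsilon)$ consists of the targets $\mu_k$ with $i/T\leqslant\epsilon(2k/N-1)<(i+1)/T$. It has at least $N/(2T)-1$ members. By (\ref{eq:quant}), they satisfy
\begin{equation}\label{eq:bin}
\eta((i-1)/T)\leqslant\epsilon\mu_k\leqslant\eta((i+2)/T).
\end{equation}
Let $r_i$ be the first target in the bin $(i,1)$, so that $1/s\lesssim r_i\leqslant R_\nu$. Apply Lemma \ref{lem:had} to $\psi(r_i)\sqrt N/h$. It gives a Hadamard order $u_i\geqslant s^{400}$ with
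\begin{equation}\label{eq:theta}
\vartheta_i:=hu_i/\sqrt N=\psi(r_i)+O(\tau),\qquad r_i-O(s^{-32})\leqslant\vartheta_i\leqslant r_i.
\end{equation}
Since $\eta$ increases, $\int_0^t\eta^2\leqslant t$. Thus (\ref{eq:bin}) gives $T^{-1}\sum_ir_i^2\leqslant1-2s^{-2}+3/T$. Since $\sum_iu_i^2=\frac{N}{qh}\,T^{-1}\sum_i\vartheta_i^2$, we get
\begin{equation}\label{eq:budget}
\sum_{i\in\mathcal I}u_i(u_i+3)\leqslant m.
\end{equation}
If $\nu$ is full, then $\int_0^1\eta^2=1$ and $\int_0^{1/s}\eta^2=O(s^{-3})$. The lower bounds in (\ref{eq:bin}) and (\ref{eq:theta}) then give
\begin{equation}\label{eq:full}
\sum_{i\in\mathcal I}u_i^2\geqslant(1-O(s^{-2}))m.
\end{equation}

\begin{lemma}\label{lem:tile}
There are $m\times m$ matrices $E_i$, $i\in\mathcal I$, with entries in $\{0,\pm1\}$, disjoint supports and $\|E_i\|=u_i$, such that the following hold.
\begin{enumerate}
\item Each row and column of $\sum_iE_i$ has at least $\sum_iu_i^2-\max_iu_i^2$ nonzero entries.
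\item For each $i$ there are $m_i\in[(1-2\tau)m,m]$ and $m_i$ pairs $(\xi,\xi')$ of $\{0,\pm1\}$ vectors, each vector having $m_i$ nonzero entries, with $E_i\xi=u_i\xi'$ and $E_i^T\xi'=u_i\xi$. The vectors $\xi$ are mutually orthogonal, and so are the vectors $\xi'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrices occupy disjoint cyclic bands; see Appendix \ref{app:aux}.
\end{proof}

Index the first $n$ coordinates by $\{0,\dots,q-1\}\times\mathbb Z_m\times[h]$, and let $\mathbf e_b$ be the standard basis of the first factor. For $0\leqslant d<q$, let $\phi_{i,d}$ be row number $iq+d$ of $H_h=H_s\otimes H_{h/s}$, counting from zero. Define a symmetric matrix $Z_0$ whose $(b,b')$ block, for $b<b'$, is
\[
\sum_{i\in\mathcal I}E_i\otimes\phi_{i,d}\phi_{i,d}^T,\qquad d=b\oplus b',
\]
where $\oplus$ is bitwise addition. Its diagonal blocks and its last $N-n$ rows and columns are zero. The supports of the $E_i$ are disjoint, so all entries lie in $\{0,\pm1\}$.

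For each $d\neq0$, the pairs $\{b,b\oplus d\}$ form a perfect matching. As the $\phi_{i,d}$ are orthogonal, $Z_0$ is an orthogonal sum of a zero matrix and copies of $h\left(\begin{smallmatrix}0&E_i\\E_i^T&0\end{smallmatrix}\right)$. Hence $\|Z_0\|\leqslant R_\nu\sqrt N$, and the vectors
\begin{equation}\label{eq:vec}
\mathbf e_b\otimes\xi'\otimes\phi_{i,d}+\epsilon\,\mathbf e_{b'}\otimes\xi\otimes\phi_{i,d}
\end{equation}
are orthogonal eigenvectors of $Z_0/\sqrt N$ with eigenvalues $\epsilon\vartheta_i$. Each has $2hm_i$ nonzero entries.

For each $i$, keep and number $m'=\lfloor(1-2\tau)m\rfloor$ of the pairs $(\xi,\xi')$. This leaves
\[
\frac{(q-1)qm'}{2}=\left(1-s^{-2}-O(s^{-33})\right)\frac{N}{2T}
\]
vectors (\ref{eq:vec}) for each $(i,\epsilon)$. Assign distinct targets of the bin $(i,\epsilon)$ to them. Call a vector \emph{active} if its target is within $\tau$ of $\epsilon r_i$. The intervals (\ref{eq:bin}) have total length at most $3R_\nu$, so only $O(1/\tau)=O(Ts^{-6})$ of them are longer than $\tau$. There are therefore $N-O(N/s)$ active vectors.

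Next we partition the vectors into \emph{groups} of $\rho^2$. The number $|\mathcal I|$ is divisible by $\rho^2$. Split $\mathcal I$ into residue classes modulo $|\mathcal I|/\rho^2$, each with $\rho^2$ members. By (\ref{eq:bin}) and (\ref{eq:theta}), the values $\vartheta_i$ in one class are separated by $\gtrsim\rho^{-2}$.

A group is specified by a class, a sign $\epsilon$, a value $d\neq0$, a number in $[m']$ selecting $(\xi,\xi')$, and a shift $t\in\mathbb Z_{q/2}$. For the $j$-th member $i$ of the class, it contains the corresponding vector (\ref{eq:vec}) on pair number $j+t$, modulo $q/2$, of the matching $d$. Since $\rho^2\leqslant q/2$, the vectors of a group have disjoint supports. The number of groups is $\Gamma\asymp N/\rho^2$.

\subsection{Assembling the Sign Matrix}
\begin{proof}[Proof of Theorem \ref{th:main}]
Write $[h]=[s]\times[h/s]$ as in $H_s\otimes H_{h/s}$. Partition the first $n$ coordinates into \emph{large cells} of size $s$, by varying only the factor $[s]$. Since $i\geqslant T/s$, the first tensor factor of $\phi_{i,d}$ is a nonconstant row of $H_s$. Each vector (\ref{eq:vec}) is therefore supported on a union of cells and sums to zero on every cell. Partition the last $N-n$ coordinates into \emph{small cells} of size two, with one unused singleton if necessary.

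We give each group a network, representing every hub or spoke $\omega$ by a $\{0,\pm1\}$ vector $\chi_\omega\in\mathbb R^N$.
\begin{itemize}
\item The carriers are the vectors of the group.
\item Each hub is the vector $(1,-1)$ on a small cell of its own.
\item Fix the position of a link or switch in the network, with strength $w_j$, and put $g=w_jN/4$. This is a power of two with $1\leqslant g\leqslant\Gamma$. Divide the $\Gamma$ spokes in this position into $\lceil\Gamma/g\rceil$ batches of size at most $g$. Each batch receives $g$ new small cells, and its members are distinct rows of $H_g\otimes(1,-1)$ on those cells.
\end{itemize}
Each position uses at most $2\Gamma$ small cells, and there are $O(\rho s\log s)$ positions other than carriers. In total $O(Ns^{-3}\log s)$ small cells are used. They are available, since $N-n\geqslant Ns^{-2}$. All the vectors $\chi_\omega$, over all networks, are mutually orthogonal. Define
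\[
Z=Z_0+\sum_{\text{networks}}\ \sum_{\text{spokes }\omega}\ \sum_{\text{hubs }\pi}y_\omega(\pi)\left(\chi_\omega\chi_\pi^T+\chi_\pi\chi_\omega^T\right).
\]
The spokes of one network have disjoint supports, and each hub has a private cell. So $Z$ has entries in $\{0,\pm1\}$. More precisely, its block on any two cells is either zero, or a $\pm1$ matrix with zero row and column sums. The diagonal blocks are zero.

The vectors of one network span an invariant subspace of $Z/\sqrt N$. In the normalized basis the restriction is a network matrix $M$, with strengths $2\|\chi_\omega\|^2/N$. For a link or switch this equals $4g/N=w_j$, as required. For a carrier it equals $4hm_i/N=v(1+O(\tau))$. The diagonal entry $\epsilon\vartheta_i$ of an active carrier with target $z$ is $\psi(z)+O(\tau)$, by (\ref{eq:theta}) and the bound $|\psi'(z)|\leqslant2$ for $|z|\gtrsim1/s$. Lemma \ref{lem:tune} thus applies to every network. With its choice of signs, $Z/\sqrt N$ matches $N-O(N/s)$ targets to within $e^{-s}$.

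Now fill each zero block of $Z$ with a constant sign, symmetrically, using $+1$ on the diagonal blocks. This gives a sign matrix $Q=Z+\widehat Y$. Let $U$ be the space of vectors that sum to zero on every cell. Then $Z$ vanishes on $U^\perp$ and $\widehat Y$ vanishes on $U$, so $Q$ is their orthogonal sum. The tuned eigenvectors lie in $U$. They are therefore eigenvectors of $Q$ with unchanged eigenvalues, and they are orthogonal to $\1$. This proves the matching statement, whichever signs are used in the filling.

It remains to bound the norm. The off-diagonal part of a network has squared Frobenius norm $O(ws\rho^2)=O(s^{-11})$. Hence $\|Z\|/\sqrt N\leqslant R_\nu+O(s^{-5})$. The following lemma bounds the other summand. All steps take polynomial time, and $s^{-1/4}=o(N^{-c})$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:fill}
If $\nu$ is full, the filling can be chosen in deterministic polynomial time so that $\|\widehat Y\|/\sqrt N\leqslant\sqrt2+O(s^{-1/4})$.
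\end{lemma}
\begin{proof}
One word of a dual BCH code of fixed designed distance suffices; see Appendix \ref{app:aux}.
\end{proof}

\section{The Complexity of a Prescribed Spectrum}\label{sec:cx}
The measure of simplicity in \cite{sxt} is Kolmogorov complexity conditioned on $N$. The GOE sequence of Theorem \ref{th:gaps} has conditional complexity $O(1)$. Once existence is known, exhaustive search also gives such a bound, so running time is the more informative measure. Polylogarithmic time is possible because Theorem \ref{th:main} reaches precision $N^{-D}$ already for matrices of polylogarithmic order. We combine many of these in one matrix. The parameters of Section \ref{sec:con} are not used in this section.

\begin{proof}[Proof of Theorem \ref{th:local}]
Let $c$ be the exponent of Theorem \ref{th:main} for $a=1/11$. Put $C=(D+2)/c$, $L=\lceil(\log N)^C\rceil$ and $\delta=L^{-1/10}$. Let $t$ be the largest integer with $L^{2t-1}\leqslant N$. Apply Lemma \ref{lem:had} to $((1-\delta)N)^{1/(2t-1)}\sim L$ to obtain a prime $K\sim L$.

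The affine space $GF(K)^t$ has $m=K^t$ points, $r=(m-1)/(K-1)$ directions and $\Lambda=mr/K$ lines. Since $tL^{-1/3}=o(\delta)$,
\[
mr=(1-\delta+o(\delta))N.
\]
Tensor a Sylvester matrix with a Hadamard matrix of order $\asymp L$ from Lemma \ref{lem:had}, to get a Hadamard matrix of order $h$ with $0\leqslant N-mh=O(L^{-1/3}N)$. Normalize its rows $f_0,\dots,f_{h-1}$ so that $f_0=\1$. Then
\begin{equation}\label{eq:spare}
m(h-r-1)\geqslant N-mh,\qquad\gamma:=\frac{\sqrt N}{h\sqrt K}=1+O(\delta).
\end{equation}

Number the directions by $[r]$ and the lines by $[\Lambda]$, using lexicographic order of standard representatives. Give the line $l$ the targets
\[
\gamma\mu_{l+j\Lambda}+K^{-1/2},\qquad0\leqslant j<K.
\]
By (\ref{eq:quant}), and since $\nu$ has bounded density and support, their distance from $\nu$ is $O(\delta)\leqslant K^{-1/11}$. Theorem \ref{th:main} provides a sign matrix $Q_l$, which we index by the points of $l$.

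Define a sign matrix of order $mh$ with blocks indexed by points. The diagonal blocks are $f_0f_0^T$. For $x\neq x'$ the block is $Q_l(x,x')f_df_d^T$, where $l$ is the line through $x,x'$ and $d$ is its direction. For $d\in[r]$, this matrix acts on $\mathbb R^m\otimes f_d$ as the direct sum of the matrices $h(Q_l-I)$ over the lines of direction $d$. On $\mathbb R^m\otimes f_0$ it acts as the scalar $h=o(\sqrt N)$, and for $d>r$ it acts as zero.

To reach order $N$, border it symmetrically by $N-mh$ columns $\xi\otimes f_d$. Here $d>r$, and $\xi$ is a column of the leading $m\times m$ corner of a Sylvester matrix of order less than $2m$. By (\ref{eq:spare}), no pair of indices has to be used twice. The border has norm at most $\sqrt{2mh}$. Fill the remaining corner with a corner of the smallest sufficient Sylvester matrix, and reset its diagonal to ones. This corner has norm $o(\sqrt N)$. Call the result $Q$.

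The border is orthogonal to $\mathbb R^m\otimes f_d$ for $d\leqslant r$. Consequently, each scaled eigenvalue $\lambda$ of each $Q_l$ gives the scaled eigenvalue $(\lambda-K^{-1/2})/\gamma$ of $Q$, with an eigenvector orthogonal to $\1$. The precision is $O(\exp(-K^c))\leqslant N^{-D}$, and the number of exceptions is $O((\delta+K^{-c})N)\leqslant N/(\log N)^D$. The same decomposition gives the norm bound. An entry of $Q$ requires at most one matrix $Q_l$ and $O(1)$ entries of Hadamard matrices, so it is computed in time $(\log N)^{O(1)}$.
\end{proof}

Two obstructions limit how far Theorem \ref{th:main} can be improved. One comes from counting. The other is the classical integrality constraint on conjugate algebraic integers; compare \cite{smith}.

\begin{prop}\label{pr:limits}
Let $\nu$ be the semicircular law and let $N$ be large.
\begin{enumerate}
\item Some list with $\dist(\mu,\nu)\leqslant1/N$ is realized by no sign matrix with precision $4^{-N}$ and $N/2$ exceptions.
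\item For each integer $1\leqslant k\leqslant N$, some list with $\dist(\mu,\nu)\leqslant2/k$ is realized by no sign matrix with precision $N^{-20k^2}$ and $N/4$ exceptions.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:limits}.
\end{proof}
Thus, if every list within distance $\varepsilon$ is to be realized with precision $\exp(-N^c)$ and $o(N)$ exceptions, then $\varepsilon\leqslant N^{-c/2+o(1)}$.

\section{Quasi-random Graphs}\label{sec:qr}
A sign matrix $Q$ determines a simple graph with adjacency matrix $G=(\1\1^T-Q)/2$.

\begin{corollary}
For every stationary law $\mathcal P$ on $[0,\infty)^{\mathbb N}$ of mean at most one, there is a quasi-random sequence of graphs, in the sense of \cite{cgw}, for which $2G/\sqrt N$ obeys the semicircular law and has spacing law $\mathcal P$. All eigenvalues of $G$ but the largest are at most $(1+o(1))\sqrt N$ in absolute value. For $\mathcal P_{\rm GOE}$ the graphs are strongly explicit.
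\end{corollary}
\begin{proof}
Apply Theorem \ref{th:local} to the negatives of the targets used in Theorem \ref{th:gaps}. On vectors orthogonal to $\1$ we have $2G=-Q$, so $2G/\sqrt N$ matches all but $o(N)$ of the original targets. By Weyl's inequality, the largest eigenvalue of $G$ is $N/2+O(\sqrt N)$, and the others have absolute value at most $\|Q\|/2$. Also $\1^TG\1=N^2/2+O(N^{3/2})$. This verifies property $P_3$ of \cite{cgw}.
\end{proof}
The relation between eigenvalue repulsion and the limiting density was raised in \cite{ffkw}. For dense graphs, the corollary shows that the semicircular law, the absence of outliers and quasi-randomness together impose no constraint on the spacing law beyond stationarity and the bound on the mean.

\section{Conclusions}\label{sec:end}
Up to a vanishing fraction of exceptions, every spectrum polynomially close to the semicircular law is matched to very high precision by an efficiently computable sign matrix. In particular, both the semicircular density and the GOE spacings can be produced without randomness, in polylogarithmic time per entry.

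These matrices are designed around their targets. Nothing is claimed about independence of their entries, delocalization of their eigenvectors or fluctuations at the spectral edge. The exceptional eigenvalues are controlled only through the norm. The exponents were chosen for ease of proof, and the results are asymptotic. Two questions are left open: whether symmetry of $\nu$ can be relaxed to mean zero, and where the best precision lies between $\exp(-N^c)$ and $4^{-N}$.

\appendices
\section{}\label{app:tune}
\begin{proof}[Proof of Lemma \ref{lem:tune}]
Implied constants depend on $B$. For $k=(\alpha,\beta)$, define the \emph{digit} $d_{\ell,j,k}\in\{0,\pm1,\pm2\}$ as half the sum of the signs of $e'_\beta$ in the four switches $(\ell,j,\alpha)$. Different digits involve different signs, so they can be set independently. Identifying the levels with each other, we have
\begin{equation}\label{eq:digit}
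\sum_{\text{switches }\omega\text{ at }(\ell,j)}(y_\omega^Tp_k)^2=4\rho+4+4d_{\ell,j,k}.
\end{equation}
Indeed, the $4(\rho-1)$ switches with another index $\alpha$ contribute $1$ each, and the remaining four contribute $(1\pm1)^2=2\pm2$.

\emph{The residual.} Fix an active $k$, and write $z=z_k$ and $p=p_k$. We have $|z-\theta_k|=O(s^{-32})$, so $|z-\theta_{k'}|\gtrsim\rho^{-2}$ for the other carriers. On the hubs define
\[
V=\sum_{\text{spokes }\omega\neq k}\frac{\sigma_\omega\,y_\omega y_\omega^T}{z(z-\theta_\omega)}.
\]
The links contribute norm at most $4w/z^2$, and the switches contribute $O(w\rho^2/z^2)$. Since $\|\sum_{k'}p_{k'}p_{k'}^T\|=2\rho$, the carriers contribute $O(v\rho^3/|z|)=O(w/(sz^2))$. Hence, for every choice of signs,
\begin{equation}\label{eq:V}
\|V\|=O(w\rho^2/z^2)=O(s^{-10}),\qquad\|V\|^2=O(w/(sz^2)).
\end{equation}
Put
\[
x=(I-V)^{-1}p,\qquad f_k=\theta_k-z+\frac{v_k}{z}\,p^Tx.
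\]
Let $\zeta$ be the vector equal to $1$ at the carrier $k$, to $\sqrt{v_k}\,x/z$ on the hubs, and to $\sqrt{v_k\sigma_\omega}\,y_\omega^Tx/(z(z-\theta_\omega))$ at every other spoke $\omega$. Substitution shows that $(M-z)\zeta$ equals $f_k$ at $k$ and vanishes elsewhere. Since $\|\zeta\|\geqslant1$, the matrix $M$ has an eigenvalue within $|f_k|$ of $z$. The active targets are separated by $\gtrsim\rho^{-2}$, so it suffices to arrange $|f_k|\leqslant e^{-s}$ for all of them.

\emph{The initial error.} Define the step sizes
\[
\Delta_{\ell,j,k}=\frac{4v_kw_j}{z^3}\left(\frac{w}{z^2}\right)^{2\ell}.
\]
Start with all digits zero. Two links meet the support of $p$, so (\ref{eq:digit}) gives $p^TVp=\kappa/z^2+O(w/(sz^2))$. By (\ref{eq:V}) and the Neumann series,
\[
p^Tx=2+\kappa/z^2+O(w/(sz^2)).
\]
Using $\tau=O(vw/s)$ and $|z|\leqslant B$, we obtain
\begin{equation}\label{eq:init}
f_k=\theta_k-\psi(z)+O\left(\tau+\frac{vw}{s|z|^3}\right)=O(|\Delta_{0,0,k}|/s).
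\end{equation}

\emph{The effect of one stage.} The matrix $V$ is block tridiagonal with respect to the levels, and its off-diagonal blocks are $(w/z^2)I$. Let $x_\ell$ be the part of $x$ on level $\ell$. Then $x_0=p+O(s^{-10})$. For $\ell\geqslant1$, restrict the equation $(I-V)x=p$ to the levels at least $\ell$. This gives $x_\ell=(w/z^2)R_\ell x_{\ell-1}$, where $R_\ell$ is the leading block of the inverse of the corresponding principal submatrix of $I-V$. By (\ref{eq:V}), $\|R_\ell-I\|=O(s^{-10})$. There are $s$ levels, so for every choice of signs,
\begin{equation}\label{eq:amp}
x_\ell=(w/z^2)^\ell\left(p+O(s^{-9})\right),
\end{equation}
with the error measured in the Euclidean norm.

Now change all digits with a given pair $(\ell,j)$ simultaneously, from zero to arbitrary values, and mark the new quantities by primes. The matrix $V'-V$ is supported on level $\ell$ and has norm $O(w_j\rho^2/z^2)$. The resolvent identity gives $f_k'-f_k=(v_k/z)\,x'^T(V'-V)x$. Insert (\ref{eq:amp}) for both $x$ and $x'$, and use (\ref{eq:digit}) and $\rho^2s^{-9}=1/s$. The result is
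\begin{equation}\label{eq:step}
f_k'-f_k=\Delta_{\ell,j,k}\left(d_{\ell,j,k}+O(1/s)\right).
\end{equation}
The error term includes the effect of the digits of all other carriers.

\emph{The choice of digits.} Process the pairs $(\ell,j)$ in lexicographic order. We claim that $|f_k|\leqslant2|\Delta_{\ell,j,k}|$ for all active $k$ at the start of each stage. At the first stage this follows from (\ref{eq:init}). Given the claim at one stage, let $d_{\ell,j,k}\in\{0,\pm1,\pm2\}$ be a nearest integer to $-f_k/\Delta_{\ell,j,k}$, and leave the inactive digits zero. By (\ref{eq:step}),
\[
|f_k'|\leqslant(1/2+O(1/s))|\Delta_{\ell,j,k}|\leqslant|\Delta_{\ell,j,k}|.
\]
Within a level, the next step size is half the present one. Between levels,
\[
\Delta_{\ell+1,0,k}/\Delta_{\ell,J,k}=s^{41}w^2/z^4\geqslant1.
\]
So the claim persists. At the end $|f_k|\leqslant|\Delta_{s-1,J,k}|\leqslant e^{-s}/2$, because $w/z^2=O(s^{-18})$. The choice of a digit tolerates a numerical error of $|\Delta_{\ell,j,k}|/10$ in $f_k$, so arithmetic with $s^{O(1)}$ binary digits suffices.
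\end{proof}

\section{}\label{app:aux}
\begin{proof}[Proof of Lemma \ref{lem:tile}]
By (\ref{eq:budget}), there are disjoint intervals $[A_i,A_i+u_i(u_i+3))\subset[0,m)$. Fix $i$, and write $u=u_i$, $L=\lfloor m/u\rfloor$ and $t=1+\lceil A_i/u\rceil$. Then $t+u\leqslant L$. Let $f_0,\dots,f_{u-1}$ be the rows of a Hadamard matrix of order $u$. Let $S$ be the cyclic shift of order $L$, with ones in the positions $(r,r+1)$. Put
\[
E_i=\sum_{j=0}^{u-1}S^{t+j}\otimes f_jf_j^T,
\]
padded with $m-uL<u$ zero rows and columns. Every other row and column has $u^2$ nonzero entries, all equal to $\pm1$, and $E_i/u$ is orthogonal on the first $uL$ coordinates.

If the entry $(x,x')$ is nonzero, then $x'-x$ is congruent modulo $m$ to $(t+j)u+e+e'$, where $|e|<u$ and $e'\in\{0,m-uL\}$. This number lies strictly between $(t-1)u$ and $(t+u+1)u$, and hence in the interval reserved for $i$. So the supports are disjoint. A simultaneous cyclic rotation of the rows and columns of $E_i$ preserves $x'-x$. Since $\sum_iu_i\leqslant m$, we can rotate the matrices so that their sets of padding coordinates are disjoint. This proves the first assertion.

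Lemma \ref{lem:had} gives a Hadamard order $g\in[(1-\tau)L,L]$, since $L\geqslant u\geqslant\tau^{-3}$. Let $\varphi$ range over the rows of that matrix, padded with zeros to length $L$. Take $\xi=\varphi\otimes f_j$ and $\xi'=S^{t+j}\varphi\otimes f_j$, padded and rotated like $E_i$. These vectors satisfy the second assertion with $m_i=gu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fill}]
There are $n_1=n/s\asymp N/s$ large cells and $n_2=O(N/s^2)$ small cells. By (\ref{eq:full}), Lemma \ref{lem:tile} and $\max_iu_i^2=O(m/T)$, each of the first $n$ rows of $Z$ has $O(N/s^2)$ zeros in the first $n$ columns. Hence each large cell forms a zero block with only $O(N/s^3)$ large cells.

Let $Y$ be the matrix, indexed by cells, of the off-diagonal filling signs, with zeros where no filling is needed. Denote its large--large, small--small and small--large parts by $Y_1$, $Y_2$ and $Y_3$. In the basis of normalized cell indicators, an entry of $Y$ is multiplied by the square root of the product of the two cell sizes. Thus
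\begin{equation}\label{eq:Y}
\|\widehat Y\|\leqslant s+s\|Y_1\|+2\|Y_2\|+\sqrt{2s}\,\|Y_3\|.
\end{equation}
Also $\|Y_3\|^2\leqslant N/s+\|W\|$, where $W$ is the off-diagonal part of $Y_3Y_3^T$.

Put $k=\lceil3000/a\rceil$, so that $N^{1/(2k)}\leqslant s^{1/4}$. Take the signs from a uniformly random word of the dual of a binary BCH code with designed distance $4k+1$ and length between $N^2$ and $2N^2$. This dual code has $N^{O(k)}$ words, and its coordinates are $4k$-wise independent \cite{ms,sxt}.

In the expected traces below, only closed walks using each edge an even number of times contribute. For $Y_1^{2k}$ and $Y_2^{2k}$, such a walk has at most $k+1$ vertices, so
\[
\mathbb E\Tr Y_1^{2k}=O\left(N(N/s^3)^k\right),\qquad\mathbb E\Tr Y_2^{2k}=O\left(N(N/s^2)^k\right).
\]
For $W^{2k}$, the walks are bipartite and have length $4k$. They have at most $2k$ distinct edges and $2k+1$ vertices. As $W$ has zero diagonal, every visited large cell meets at least two distinct edges, so at most $k$ large cells are visited. Since $n_2\leqslant n_1$,
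\[
\mathbb E\Tr W^{2k}=O\left(n_1^kn_2^{k+1}\right)=O\left(N(N^2/s^3)^k\right).
\]
By Markov's inequality, some codeword satisfies all three bounds up to a factor of four, and enumeration finds one in polynomial time. For this word,
\[
\|Y_1\|=O(s^{-5/4}\sqrt N),\quad\|Y_2\|=O(s^{-3/4}\sqrt N),\quad\|W\|=O(s^{-5/4}N).
\]
Substituting in (\ref{eq:Y}) proves the lemma.
\end{proof}

\section{}\label{app:limits}
\begin{proof}[Proof of Proposition \ref{pr:limits}]
For the first part, choose the targets independently, with $F_{sc}(\mu_j)$ uniform on $[(j-1)/N,j/N]$. For a fixed matrix, $\mu_j$ lies within $4^{-N}$ of the scaled spectrum with probability at most $N^24^{-N}$. There are at most $2^{N^2/2}$ sign matrices. The probability that one of them matches half of the targets is therefore at most
\[
2^{N^2/2}\,2^N\left(N^24^{-N}\right)^{N/2}<1.
\]

For the second part, let $\mathcal A$ be the set of algebraic integers of degree less than $3k$ whose conjugates all lie in $[-N,N]$. Their minimal polynomials have coefficients bounded by $(2N)^{3k}$, so $|\mathcal A|\leqslant N^{10k^2}$. Split $[-2,2]$ into $k$ intervals of equal semicircular mass; each has length at least $\pi/k$. Choose $t_i/\sqrt N$ in the $i$-th interval so that $t_i$ is at distance at least $N^{-11k^2}$ from $\mathcal A$. Set $\mu_j=t_{\lceil jk/N\rceil}/\sqrt N$. Then $\dist(\mu,\nu)\leqslant2/k$.

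Put $H=N^{4k}$, and consider the $(H+1)^{3k}$ polynomials of degree less than $3k$ with integer coefficients in $[0,H]$. Their value vectors at $(t_1,\dots,t_k)$ lie in a cube of side $HN^{3k}$. Divide it into $H^{3k}$ equal cubes. Two of the vectors share a cube, so there is a nonzero integer polynomial $P$, of degree less than $3k$ and with coefficients bounded by $H$, such that $|P(t_i)|\leqslant N^{-5k}$ for all $i$. On $[-N,N]$ we have $|P|\leqslant N^{7k}$ and $|P'|\leqslant N^{8k}$.

Suppose that $Q$ realizes $\mu$ with precision $N^{-20k^2}$ and $N/4$ exceptions. Each matched eigenvalue $\lambda$ of $Q$ is within $N^{1/2-20k^2}$ of some $t_i$. Hence $|P(\lambda)|\leqslant N^{-4k}$ and $\lambda\notin\mathcal A$. Since $\lambda$ is an algebraic integer with all conjugates in $[-N,N]$, it follows that $P(\lambda)\neq0$. The product of the nonzero eigenvalues of the integer matrix $P(Q)$ is a nonzero integer, being a coefficient of its characteristic polynomial up to sign. But its absolute value is at most
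\[
\left(N^{-4k}\right)^{3N/4}\left(N^{7k}\right)^{N/4}<1,
\]
a contradiction.
\end{proof}

\end{document}
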